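# The Limits of Degree Constrained Subgraphs for Matching in Hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanguir and Stein introduced the hyperedge degree constrained subgraph (HEDCS) as a sparsifier for matching in $d$-uniform hypergraphs. It has a degree parameter $\beta$ and a slack $\lambda$. They bounded its loss by about $(d-1+1/d)^2$, and used the union of arbitrary HEDCSs of the parts of a random partition as a coreset for massively parallel computation. We show how far these two steps can be improved. For fixed $d$, our main results are:

- As $\beta\to\infty$ and $\lambda\to0$, the worst-case loss of an HEDCS is exactly $1+\frac12\sqrt{\lfloor d^2/4\rfloor}$. This holds for fractional matchings in all hypergraphs and for integral matchings in linear hypergraphs.
- For every $d\ge3$, with polylogarithmic $\beta$ and $\lambda\beta\ge3d^2$, the union of badly chosen HEDCSs can lose a factor $n^{1/8-o(1)}$ on a linear hypergraph with $n$ vertices. This disproves the composition guarantee stated by Hanguir and Stein for linear hypergraphs.
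- For $d\ge12$ and $n^{-1}\log^4n\le\lambda\le n^{-1/3}$, with $\beta$ and the number of machines in specified polynomial ranges, the union of badly chosen HEDCSs can lose a factor $\Omega(\lambda n/\log^3n)$. So, as long as the HEDCSs are arbitrary, their choice $\lambda\approx1/n$ for general hypergraphs is optimal up to logarithmic factors.

## 1 Introduction

A common way to find a matching in a very large graph is to split the edges at random among machines, let each machine keep a sparse subgraph, and solve the problem on the union. The edge degree constrained subgraph (EDCS) of Bernstein and Stein [9, 10] suits this scheme for two reasons. With appropriate parameters, every EDCS contains an almost $3/2$-approximate matching. Moreover, the union of arbitrary EDCSs of the random parts is again an EDCS [2], so it does not matter how the machines compute them.

Hanguir and Stein [16] extended this scheme to hypergraphs in the massively parallel computation (MPC) model. Their approximation bound is quadratic in the edge size. Their composition argument needs a slack of about $1/n$, which costs a polynomial factor in memory, although for linear hypergraphs they state that polylogarithmic parameters suffice. We ask which of these losses are inherent in the method.

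Throughout, $G$ is a $d$-uniform hypergraph with $n$ vertices and $m$ edges. It is *linear* if distinct edges share at most one vertex. A *fractional matching* is a nonnegative weighting of the edges with total weight at most $1$ at each vertex. We write $\mu(G)$ for the maximum size of a matching and $\mu^*(G)$ for the maximum value of a fractional matching. For a function $x$ on the vertices, $x(e)=\sum_{v\in e}x_v$. For a subgraph $H$, the degree of $v$ is $d_H(v)$, the number of edges is $|H|$, and $\sigma_H(e)=\sum_{v\in e}d_H(v)$. Logarithms are natural, and implied constants may depend on $d$.

Let $\beta$ be a positive integer and $0\le\beta^-\le\beta$. A subgraph $H$ of $G$ is an $\mathrm{HEDCS}(G,\beta,\beta^-)$ if

- **(P1)** $\sigma_H(e)\le\beta$ for every $e\in H$, and
- **(P2)** $\sigma_H(e)\ge\beta^-$ for every $e\in G\setminus H$.

Its *slack* $\lambda$ is defined by $\beta^-=(1-\lambda)\beta$. An HEDCS exists whenever $\beta-\beta^-\ge d-1$ [16, Lemma 6.3].

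A *random $k$-partition* $G^{(1)},\dots,G^{(k)}$ sends each edge independently to one of $k$ machines, chosen uniformly. A *selection rule* $\mathcal A$ assigns to each subgraph $F$ of $G$ an $\mathrm{HEDCS}(F,\beta,\beta^-)$. The algorithm HEDCS-Matching of [16] forms
$$C=\mathcal A(G^{(1)})\cup\dots\cup\mathcal A(G^{(k)})$$
for an arbitrary rule, and returns a maximal matching of $C$. With memory $s$ per machine it takes $k=m/(s\log n)$.

## 2 Our contribution and results

Our first result determines how much a single HEDCS loses. Let
$$\rho_d=1+\tfrac12\sqrt{\lfloor d^2/4\rfloor}.$$
Thus $\rho_d=1+d/4$ for even $d$. For $d=3$ we get $\rho_3\approx1.707$, whereas the integral bound in [16] is $49/9\approx5.44$.

**Theorem 4.1 (restated informally).** *As $\beta\to\infty$ and $\lambda\to0$, the worst value of $\mu(G)/\mu^*(H)$ over all $G$ and all HEDCSs $H$ tends to $\rho_d$. So does the worst value of $\mu(G)/\mu(H)$ over linear $G$.*

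The loss is larger without linearity, or if we settle for a maximal matching.

**Theorem 5.1 (restated informally).** *In the same limit, the worst ratio of a maximal matching of $H$ is $2d-1$. The ratio of a maximum matching of $H$ is at most $d+1$. It can exceed $d-2$ when $d-2$ is a prime power and $\lambda\beta\ge d^2$.*

We then turn to composition, where hypergraphs behave very differently from graphs.

**Theorem 6.1 (restated informally).** *For fixed $d\ge3$, polylogarithmic $\beta$, $\lambda\beta\ge3d^2$ and $k=\tilde\Theta(\sqrt{m/n})$, there are linear hypergraphs and selection rules with $\mu(G)=\Omega(n)$ and $\mathbb E\,\mu(C)\le n^{7/8+o(1)}$.*

These parameters include the ones prescribed in [16] for linear hypergraphs. The construction disproves Corollaries 6.9 and 6.14 of that paper, and the approximation guarantee of HEDCS-Matching with those parameters. Their composition result for general hypergraphs, with $\lambda=1/(2n\log n)$, is unaffected. For $d\ge12$ it is nearly the best possible.

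**Theorem 7.1 (restated informally).** *For fixed $d\ge12$, $n^{-1}\log^4n\le\lambda\le n^{-1/3}$, $10d^2/\lambda\le\beta\le n^3$ and $n^2\le k\le n^{d-8}$, there are hypergraphs and selection rules with $\mu(G)=\Omega(n)$ and $\mathbb E\,\mu(C)=O(\lambda^{-1}\log^3n)$.*

The last two theorems concern badly chosen HEDCSs, which HEDCS-Matching permits. They are not lower bounds for every rule or for every MPC algorithm. Proposition 7.5 gives a rule that avoids them.

| Matching compared with $\mu(G)$ | Ratio stated in [16] | This paper |
|---|---|---|
| Fractional, in an HEDCS | at most $d-1+1/d$ | exactly $\rho_d$ |
| Maximum, in an HEDCS, $G$ linear | at most $(d-1+1/d)^2$ | exactly $\rho_d$ |
| Maximum, in an HEDCS | at most $(d-1+1/d)^2$ | $(1+o(1))d$ as $d\to\infty$ |
| Maximal, in an HEDCS | at most $d(d-1+1/d)^2$ | exactly $2d-1$ |
| Maximum, in $C$, $G$ linear, $\beta$ polylogarithmic | at most $(d-1+1/d)^2$ | at least $n^{1/8-o(1)}$ |

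*Table 1: Worst-case ratios for $d\ge3$, as $\lambda\to0$ with $\lambda\beta\ge3d^2$.*

**Our techniques.** The upper bound in Theorem 4.1 compares the degrees of $H$ with an optimal fractional vertex cover, using one application of Cauchy–Schwarz on each edge.

The composition lower bounds rest on the following observation. Suppose that we change the degree of a vertex by $\delta$ and want to keep all edge sums fixed. In a graph, its neighbors must change by $-\delta$, their neighbors by $\delta$, and so on. In a $d$-uniform hypertree, the correction is shared among $d-1$ vertices at each step. It therefore decays geometrically, and after $O(\log(1/\lambda))$ steps the slack absorbs it. A machine holds only a $1/k$ fraction of an optimal matching. It can use this freedom to raise the degrees on almost all of those edges, and then (P2) lets it discard them.

## 3 Related Work

**Degree constrained subgraphs.** The ratio $\rho_2=3/2$ for graphs is due to Bernstein and Stein [9, 10], with a simpler proof by Assadi and Bernstein [4]. Azarmehr, Behnezhad and Roghani [6] gave a tight analysis for each $\beta$ in bipartite graphs. Our example for $\rho_d$ extends the usual $3/2$ example for graphs. For $d\ge3$, we know of no analysis of the HEDCS beyond [16], and of no earlier lower bound for it.

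**Randomized coresets.** Assadi and Khanna [5] began the study of randomized composable coresets for matching. Assadi, Bateni, Bernstein, Mirrokni and Stein [2] proved that arbitrary EDCSs compose with polylogarithmic parameters, by showing that any two EDCSs of a graph have similar degrees. Theorem 6.1 shows that this fails already for linear $3$-uniform hypergraphs. Proposition 7.5 uses the consistency argument of Barbosa, Ene, Nguyen and Ward [7]; see also [3] for greedy matching coresets.

**Hypergraph matching.** Projective planes are the classical examples separating fractional from integral matchings [11, 13], and we use them in the same role. Our rounding for linear hypergraphs relies on a theorem of Kahn [17]. MPC algorithms with ratio close to $d$ are known by other methods [12], as are streaming algorithms [15]. Hajiaghayi and Mittal [14] recently showed that the best polynomial-time ratio is $(1/4+o(1))d$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Their result concerns finding a matching, whereas $\rho_d$ measures what a sparsifier retains.

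## 4 The exact ratio for fractional matchings and linear hypergraphs

**Theorem 4.1.** *For all $d\ge2$ and $\epsilon>0$ there is a $\beta_0$ such that the following hold.*

1. *For every $G$ and $\beta$, every $H=\mathrm{HEDCS}(G,\beta,(1-\lambda)\beta)$ satisfies $\mu^*(H)\ge(1-3\lambda)\mu(G)/\rho_d$.*
2. *If in addition $G$ is linear and $\beta\ge\beta_0$, then $\mu(H)\ge(1-3\lambda-\epsilon)\mu(G)/\rho_d$.*
3. *For every $\beta\ge\beta_0$ there are a linear $G$ and a nonempty $H=\mathrm{HEDCS}(G,\beta,\beta)$ with $\mu(G)\ge(\rho_d-\epsilon)\mu^*(H)$.*

The subgraph in part 3 is also an HEDCS for every smaller $\beta^-$. We need three lemmas.

**Lemma 4.2.** *Let $H=\mathrm{HEDCS}(G,\beta,(1-\lambda)\beta)$ and let $M$ be a matching of $G$. Then $H$ has a fractional matching of value at least $(1-3\lambda)|M|/\rho_d$ in which every edge outside $M$ has weight at most $6/\beta$.*

*Proof.* Put $t=\sqrt{\lfloor d^2/4\rfloor}$ and $x_v=d_H(v)/\beta$. By linear programming duality, the best value of such a fractional matching is the minimum of $Y+6W/\beta$. Here $Y=\sum_vy_v$ and $W=\sum_ew_e$, the variables are nonnegative, and
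$$y(e)+w_e\ge1\quad(e\in H),\qquad w_e=0\quad(e\in M\cap H).$$
Take an optimal solution. Its entries are at most $1$. Define
$$\psi_v=\max\{0,\ (d+2t)x_v-1-2ty_v\}.$$
We bound $\sum_v\psi_v$ from both sides.

If $e\in M\setminus H$, then (P2) and $d\le4t$ give
$$\psi(e)\ge(d+2t)(1-\lambda)-d-2t\,y(e)\ge2t\,(1-3\lambda-y(e)).$$
The final bound also holds for $e\in M\cap H$, since then $y(e)\ge1$. Summing over $M$,
$$\sum_v\psi_v\ge2t\big((1-3\lambda)|M|-Y\big).\tag{1}$$

Now fix $e\in H$, and let $p$ be the number of its vertices with $\psi_v>0$. Put $a_v=1+(t^2+2t)y_v$ for these vertices and $a_v=t^2y_v$ for the others. Since $y_v\ge y_v^2$, we have $\sqrt{a_v}\ge1+ty_v$ in the first case and $\sqrt{a_v}\ge ty_v$ in the second. By (P1), $x(e)\le1$, so Cauchy–Schwarz gives
$$
\begin{aligned}
\sum_{v\in e}\frac{t^2y_v-\psi_v}{x_v}
&=\sum_{v\in e}\frac{a_v}{x_v}-p(d+2t)\\
&\ge(p+t-tw_e)^2-p(d+2t)\\
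&\ge t^2-p(d-p)-2t(p+t)w_e\\
&\ge-2t(d+t)w_e .
\end{aligned}
$$
The last step uses that $p$ is an integer.

Sum this over $e\in H$. Each vertex $v$ occurs $\beta x_v$ times, and $\psi_v=0$ when $x_v=0$. Hence
$$\sum_v\psi_v\le t^2Y+2t(d+t)W/\beta.\tag{2}$$
Combining (1) and (2), and using $d+t\le6+3t=6\rho_d$, we obtain
$$(1-3\lambda)|M|\le\rho_dY+(d+t)W/\beta\le\rho_d\,(Y+6W/\beta).\qquad\square$$

**Lemma 4.3.** *For all $d$ and $0<\eta<1$ there is a $\kappa>0$ with the following property. Let $H$ be linear and $d$-uniform. Let $z$ be a fractional matching of $H$ whose weights are at most $\kappa$ outside some matching $M$ of $H$. Then $\mu(H)\ge(1-\eta)^3\sum_ez_e$.*

The proof is in Appendix A. The next lemma is a standard lifting construction. It lets us design linear examples using repeated edges.

**Lemma 4.4.** *Let $K$ be a $d$-uniform hypergraph, possibly with repeated edges. Let $T$ be a prime that is at least the number of vertices and at least the number of edges. There is a linear hypergraph on $V(K)\times\mathbb Z_T$, called the lift of $K$, in which each edge $e$ is replaced by $T$ edges that project onto $e$ and partition $e\times\mathbb Z_T$.*

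*Proof.* Give the vertices distinct labels $\chi(v)\in\mathbb Z_T$ and the edges distinct labels $\tau(e)\in\mathbb Z_T$. Replace $e$ by the edges $\{(v,\ j+\chi(v)\tau(e)):v\in e\}$ for $j\in\mathbb Z_T$. Any two vertices of such an edge determine $\tau(e)$, and then $j$. $\square$

Lifting preserves degrees, so it preserves the HEDCS property. Matchings, maximal matchings and vertex covers lift to objects of the same kind that are $T$ times larger.

*Proof of Theorem 4.1.* Parts 1 and 2 follow from Lemmas 4.2 and 4.3. For part 3, let $r_1=\lfloor d/2\rfloor$ and $r_2=\lceil d/2\rceil$, and put
$$\alpha_i=\frac{\sqrt{r_i}}{\sqrt{r_1}+\sqrt{r_2}},\qquad a_i=\Big\lceil\frac{\alpha_i\beta}{r_i}\Big\rceil,\qquad D_i=\beta-r_ia_i-d.$$
Take $Q=D_1D_2$ disjoint *target* edges, which will form $G\setminus H$. Split each into a part of type $1$ and size $r_1$, and a part of type $2$ and size $r_2$. Create $Qa_i/D_i$ *centers* of type $i$.

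For each part of type $i$, put $a_i$ edges in $H$. Each consists of the part, a center of type $i$, and $d-1-r_i$ new vertices. Assign the centers so that each center of type $i$ is used $D_i$ times. Finally, add to $H$ a *pendant* edge at each center, whose other $d-1$ vertices are new.

An edge through a part of type $i$ has degree sum $r_ia_i+(D_i+1)+(d-1-r_i)\le\beta$. A pendant edge has degree sum $D_i+d\le\beta$. A target has degree sum $r_1a_1+r_2a_2\ge\beta$. So $H$ is an $\mathrm{HEDCS}(G,\beta,\beta)$.

Let $Z$ be the number of centers. They cover $H$, so $\mu^*(H)\le Z$. The targets and pendant edges form a matching of size $Q+Z$. As $\beta\to\infty$,
$$\frac ZQ\to\frac{\alpha_1}{r_1\alpha_2}+\frac{\alpha_2}{r_2\alpha_1}=\frac2{\sqrt{r_1r_2}},$$
and therefore $(Q+Z)/Z\to\rho_d$. Lemma 4.4 makes the example linear. $\square$

The fractional matchings in [16] are *$\epsilon$-restricted*: each weight is $1$ or at most $\epsilon$. Their limiting worst-case ratio lies between $\rho_d$ and $\rho_d+1$. For the upper bound, let $M$ be a maximum matching and $\beta\ge6/\epsilon$. Apply Lemma 4.2 to $M\setminus H$, and take the better of the result and $M\cap H$.

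## 5 Maximal matchings and general hypergraphs

**Theorem 5.1.** *Let $d\ge2$ and $\epsilon>0$.*

1. *If $H=\mathrm{HEDCS}(G,\beta,(1-\lambda)\beta)$ and $M$ is a maximal matching of $H$, then $(1-\lambda)\mu(G)\le\min\{(2d-1)|M|,\ (d+1)\mu(H)\}$.*
2. *For all large $\beta$ there are a linear $G$, an $H=\mathrm{HEDCS}(G,\beta,\beta)$ and a maximal matching $M$ of $H$ with $\mu(G)>(2d-1-\epsilon)|M|$.*
3. *If $q\le d-2$ is a prime power and $\beta\ge d^2$, there are a $G$ and an $H=\mathrm{HEDCS}(G,\beta,\beta-d^2)$ with $\mu(G)>q\,\mu(H)$.*

By the prime number theorem, $q$ can be taken to be $(1-o(1))d$ as $d\to\infty$.

*Proof.* (1) Every edge of $H$ meets an edge of $M$, so (P1) gives
$$|H|\le\beta|M|\le\beta\mu(H).\tag{3}$$
Let $M^*$ be a maximum matching of $G$. At most $d|M|$ of its edges meet $V(M)$. The others lie outside $H$, so each has degree sum at least $(1-\lambda)\beta$. The total degree outside $V(M)$ is at most $(d-1)|H|\le(d-1)\beta|M|$. This proves the first bound. The second follows from $|M^*\cap H|\le\mu(H)$ and $(1-\lambda)\beta|M^*\setminus H|\le d|H|\le d\beta\mu(H)$.

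(2) Put $a=\lceil\beta/d\rceil$ and $D=\beta-(d-1)a-2$. Take $(d-1)D$ disjoint target edges, which form $G\setminus H$, and regroup their vertices into $dD$ blocks of size $d-1$. Create $da$ centers. For each block, put in $H$ a total of $a$ edges, each consisting of the block and a center, so that each center is used $D$ times. Add to $H$ a pendant edge at each center, and a matching $M$ of $a$ edges that partitions the centers.

Block vertices have degree $a$, and centers have degree $\beta-(d-1)a\le\beta/d$. So (P1) and (P2) hold with $\beta^-=\beta$. The matching $M$ is maximal in $H$. The targets and pendant edges give $\mu(G)/|M|\ge(d-1)D/a+d$, which tends to $2d-1$. Now apply Lemma 4.4.

(3) Take $q+1$ disjoint projective planes of order $q$, and put $g=\lfloor(\beta-d)/(q+1)^2\rfloor\ge1$. Form $H$ by extending each line in $g$ ways, each time with $d-q-1$ new vertices. Points have degree $(q+1)g$, so (P1) holds. Any two lines of a plane meet, so $\mu(H)=q+1$.

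Obtain $G$ by adding $q^2+q+1$ disjoint edges, each made of one point from every plane and $d-q-1$ new vertices. These edges have degree sum $(q+1)^2g\ge\beta-d-(d-1)^2\ge\beta-d^2$. So (P2) holds, and $\mu(G)>q(q+1)$. $\square$

## 6 An $n^{1/8-o(1)}$ lower bound for composition in linear hypergraphs

**Theorem 6.1.** *Fix $d\ge3$ and $c\ge1$. For infinitely many $n$ there is a linear $d$-uniform hypergraph $G$ with $n$ vertices, $m$ edges and $\mu(G)=\Omega(n)$ that has the following property. If $\beta\le\log^cn$, $\beta-\beta^-\ge3d^2$, and $k$ is within a factor $\log^cn$ of $\sqrt{m/n}$, then some selection rule gives*
$$\mathbb E\,\mu(C)\le n^{7/8+o(1)}.$$

We build the HEDCSs from fractional edge weights. For a weighting $z$, write $d_z(v)=\sum_{e\ni v}z_e$ and $\sigma_z(e)=\sum_{v\in e}d_z(v)$.

**Lemma 6.2.** *Let $F$ be $d$-uniform and let $z:E(F)\to[0,1]$. Suppose that $\sigma_z(e)\ge\beta^-+d^2$ for every edge, and that $\sigma_z(e)\le\beta-d^2$ whenever $z_e>0$. Then the support of $z$ contains an $\mathrm{HEDCS}(F,\beta,\beta^-)$.*

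*Proof.* Apply the Beck–Fiala theorem (Appendix B) to the support. Each degree changes by at most $d$, so each degree sum changes by at most $d^2$. $\square$

### 6.1 The hypergraph

Let $R$ be a large integer, $L=\lceil\exp(\sqrt{\log R})\rceil$ and $D=R^3L$. Let $K$ have the following edges.

- **Base edges.** There are $d-1$ *hubs*. Each hub has its own $2(d-1)$ disjoint *petals*, each a set of $d-1$ new vertices. A hub together with one of its petals is an edge of multiplicity $D$.
- **Target edges.** There are $R$ disjoint edges of multiplicity one on new vertices, called *terminals*.
- **Link edges.** Each terminal together with all the hubs is an edge of multiplicity $D$.
- **Padding.** One edge on $d$ further vertices has multiplicity $R^6$.

Let $G$ be the lift of $K$ for a suitable prime $T=\Theta(R^7)$. Vertices and edges keep their names in the lift. Then $n=\Theta(R^8)$, $m=\Theta(R^{14})$ and $\sqrt{m/n}=\Theta(R^3)$. The padding serves only to fix this last quantity. The $RT$ targets form a matching, and all other edges are covered by $dT$ vertices.

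Put $\Delta=D/k=L^{1+o(1)}$ and $h=\lceil(\log\log n)^2\rceil$. We will use
$$\beta\Delta^{-1/3}=o(1),\qquad\beta2^{-h}=o(1),\qquad(h\Delta)^{O(h)}=n^{o(1)}.\tag{4}$$

Each class of $D$ parallel base or link edges in $K$ gives $D$ edges through each corresponding vertex of $G$. Call $F\subseteq G$ *regular* if it contains $(1\pm\Delta^{-1/3})\Delta$ edges from every such set of $D$ edges. By the Chernoff bound, all $k$ parts are regular with probability $1-n^{-\omega(1)}$.

### 6.2 The neighborhood of a target

An *obstruction* for a target $f$ is a sequence of distinct edges $f=e_0,e_1,\dots,e_\ell$, with $1\le\ell\le2h+4$, such that:

- each $e_j$ with $j\ge1$ meets the union of the earlier edges;
- $e_1,\dots,e_{\ell-1}$ are base or link edges, and at most two of them are link edges disjoint from $f$;
- $e_\ell$ is a target, or has at least two vertices in the union of the earlier edges.

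A target $f\in F$ is *clean* if $F$ contains no obstruction for it.

**Lemma 6.3.** *A given target is clean in its part with probability at least $1-R^{-1+o(1)}$.*

*Proof.* We count obstructions of length $\ell$. At each step the earlier edges span at most $d\ell$ vertices. There are $O(\ell D)$ choices for a base edge or a link edge meeting $f$, and $O(\ell RD)$ choices for any other link edge. There are $O(\ell^2)$ choices for $e_\ell$, because targets are disjoint and $G$ is linear. So there are at most $R^2D^{\ell-1}h^{O(h)}$ obstructions.

Each lies in the part of $f$ with probability $k^{-\ell}$. Summing over $\ell$ gives $(R^2/k)(h\Delta)^{O(h)}$, which is $R^{-1+o(1)}$ by (4). $\square$

For each clean target $f$ of $F$, grow a subgraph $S_f$ one edge at a time. Start with $f$, and add the link edges of $F$ that meet it. Their hubs have *depth* $0$. Then, for $i=0,\dots,h-1$, add every remaining base edge of $F$ that contains a vertex of depth $i$. The new vertices have depth $i+1$.

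**Claim 6.4.** *Let $f$ and $f'$ be distinct clean targets.*

1. *Each edge added to $S_f$ contains exactly one vertex that was already present, called its parent.*
2. *Each edge of $F\setminus S_f$ contains at most one vertex of $S_f$.*
3. *No edge of $F$ meets both $S_f$ and $S_{f'}$. In particular, these subgraphs are vertex-disjoint.*

*Parts 1 and 2 hold for every clean target $f$.*

*Proof.* At any time, each present vertex is reached from $f$ by a path of added edges. This path has at most one link edge, which meets $f$, and at most $h$ base edges. Suppose that an edge not yet added has two present vertices. List $f$, the two paths, and this edge, omitting repetitions. The result is an obstruction. This proves parts 1 and 2.

Suppose that $e$ meets both $S_f$ and $S_{f'}$. It is not a target, since the terminals of $S_f$ are those of $f$, and likewise for $f'$. List $f$, the path from $f$ to $e$, the edge $e$, the path from $e$ to $f'$, and $f'$, omitting repetitions. This is again an obstruction. $\square$

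### 6.3 Discarding the clean targets

**Lemma 6.5.** *For large $R$, every regular $F$ has an $\mathrm{HEDCS}(F,\beta,\beta^-)$ that contains no clean target.*

*Proof.* We first prescribe a load for each vertex, and then realize the loads by edge weights.

*The loads.* Put $\theta=\frac1{3(d-1)}$. Let $x^0_v$ be $2/3$ on hubs, $\theta$ on petal vertices, and $0$ on terminals. Every base edge has $x^0(e)=1$. Put
$$\delta=\frac23-\frac1d,\qquad\delta_i=-\delta\Big(\frac{-1}{d-1}\Big)^i.$$
Set $x_v=x_v^0+\delta_i$ if $v$ has depth $i$ in some $S_f$. Set $x_v=1/d$ on the terminals of clean targets, and $x_v=x_v^0$ elsewhere. Claim 6.4 gives the following edge sums in $F$.

- A clean target, or a link edge in some $S_f$, has load $1/d$ at every vertex. So $x(e)=1$.
- A base edge in some $S_f$ whose parent has depth $i$ has $x(e)=1+\delta_i+(d-1)\delta_{i+1}=1$.
- Any other base edge has at most one modified vertex, and that vertex has depth $h$. So $|x(e)-1|\le2^{-h}$.
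- Any other link edge has at most one modified hub, whose load is at least $2/3-\delta=1/d$. So $x(e)\ge\frac1d+\frac23(d-2)\ge1$.

We also have $0\le x_v/x_v^0\le3$ for every hub and petal vertex. At depth $0$ the ratio is $3/(2d)$. Vertices of depth $1$ are petal vertices, and their ratio is $1+3\delta$. For $i\ge2$ we have $|\delta_i|\le\theta$.

*The weights.* Put $b=\beta-d^2-1$. A base edge in some $S_f$ with parent $v$ gets weight $\frac{b\theta}\Delta\cdot\frac{x_v}{x^0_v}$. Every other base edge of $F$ gets weight $\frac{b\theta}\Delta$. A link edge in some $S_f$ gets weight $\frac b{d\Delta}$. All remaining edges get weight $0$. Call this weighting $z$. Every weight is $O(\beta/\Delta)=o(1)$.

We claim that $d_z(v)=bx_v+o(1)$ for all hubs, petal vertices and terminals. For terminals this follows from regularity and (4). A hub or petal vertex $v$ lies in $(1\pm\Delta^{-1/3})x_v^0\Delta/\theta$ base edges of $F$, and in at most one link edge of positive weight. If $v$ has depth less than $h$, it is the parent of all but at most one of these base edges, and the claim follows. Otherwise all but at most one of them have weight $b\theta/\Delta$. Then $d_z(v)=bx_v^0+o(1)$, and $b|x_v-x_v^0|\le\beta2^{-h}=o(1)$.

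*Rounding.* Let $F'$ consist of the base edges, link edges and clean targets of $F$. We have shown that $\sigma_z(e)\ge b-o(1)$ on $F'$, and that $\sigma_z(e)=b+o(1)$ whenever $z_e>0$. Since $\beta^-\le\beta-3d^2$, Lemma 6.2 gives an HEDCS of $F'$ containing no target.

The terminals of the remaining targets of $F$ have degree $0$ in this subgraph. So adding these targets preserves (P1) and (P2). Finally, add any HEDCS of the padding edges of $F$, which are disjoint from all other edges. $\square$

*Proof of Theorem 6.1.* Use Lemma 6.5 on regular subgraphs, and any HEDCS on the others. By Lemma 6.3, the expected number of targets in $C$ is at most $RT\,(R^{-1+o(1)}+n^{-\omega(1)})$. A matching has at most $dT$ other edges. Hence $\mathbb E\,\mu(C)\le R^{7+o(1)}=n^{7/8+o(1)}$. $\square$

**Consequences for [16].** For linear hypergraphs, that paper takes $\lambda=1/(2\log^2n)$, $\beta=500d^3\log^4n$ and memory $\sqrt{nm}$ up to logarithmic factors. Theorem 6.1 covers these values. By Markov's inequality and Theorem 5.1(1), with probability $1-o(1)$ our union $C$ is not an HEDCS of $G$ with any slack below $1/2$. This contradicts their Corollary 6.14.

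Their Corollary 6.9 states that the degrees of a vertex in two HEDCSs of a linear hypergraph differ by $O(\lambda\beta\log n)$, which is $o(\beta)$ here. The proof of Lemma 6.5 still works if we treat one clean target as though it were not clean. The degrees of its terminals then change from $\beta/d-O(1)$ to $1$. So this statement fails as well.

## 7 A threshold near $\lambda=1/n$ for general hypergraphs

**Theorem 7.1.** *Fix $d\ge12$. For infinitely many $n$, and every $\lambda$ with $n^{-1}\log^4n\le\lambda\le n^{-1/3}$, there is a $d$-uniform hypergraph $G$ with $n$ vertices, $m=\Theta(n^{d-3})$ edges and $\mu(G)=\Omega(n)$ that has the following property. If $10d^2/\lambda\le\beta\le n^3$ and $n^2\le k\le n^{d-8}$, then some selection rule for the parameters $(\beta,(1-\lambda)\beta)$ gives*
$$\mathbb E\,\mu(C)=O(\lambda^{-1}\log^3n).$$

The range of $k$ contains $m/(s\log n)$ for every memory bound $s$ between $\sqrt{nm}$ and $\tilde O(n\sqrt{nm})$.

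With this many machines, almost every target is alone on its machine. So we need a small gadget that can raise the degrees on any one of $\Omega(n)$ targets.

### 7.1 Constructing selectors

**Definition 7.2.** An *$\eta$-selector on a set $A$* is a $4$-uniform hypergraph with distinct *output* vertices $o_a$, $a\in A$, that has a nonnegative edge weighting $y^a$ for every $a\in A$ with the following properties. Define loads $x_v=d_{y^a}(v)$, except that $o_a$ receives an extra *credit* of $1/4$. Then:

1. $o_a$ has load $1/4$, and every other output has load $1/2$;
2. every edge has $x(e)\ge1-\eta$, and every edge of positive weight has $x(e)\le1+\eta$.

We say that $y^a$ *selects* $a$. The *size* of a selector is its total number of vertices and edges.

We will repeatedly use the following operation. Given a selector on $A$, to *drive* a family of outside vertices $(p_a)_{a\in A^3}$ is to add three new copies of the selector, with outputs $o^1,o^2,o^3$, together with the edges
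$$\{p_a,\ o^1_{a_1},\ o^2_{a_2},\ o^3_{a_3}\},\qquad a=(a_1,a_2,a_3)\in A^3.$$
To *activate* $p_a$, select $a_i$ in the $i$-th copy, give weight $1/4$ to the new edge at $p_a$, and give weight $0$ to the other new edges.

The weight $1/4$ supplies exactly the three credits, so no credit is needed any more. If $p_a$ has no other load, its new edge has sum $1$. Every other new edge contains an unselected output, so its sum is at least $\frac12+\frac14+\frac14=1$.

**Lemma 7.3.** *For $0<\eta<1$ and $j\ge0$, there is an $\eta$-selector on a set $A$ of $2^{3^j}$ elements that has size $O(\eta^{-1}\log^3|A|+|A|)$.*

*Proof.* We start with two outputs. Put each in four *top* edges whose other vertices are all new. Each of the $24$ new vertices is the root of a complete ternary tree of depth $h=\lceil\log_3(1/\eta)\rceil$, in which a vertex and its three children form an edge. Pair the twelve trees of one output with the twelve trees of the other, and identify the leaves of paired trees bijectively. The size is $O(1/\eta)$.

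On the selected side, give the top edges weight $0$, and give the edges between depths $i$ and $i+1$ weight
$$y_i=\tfrac18+\tfrac18(-1)^i.$$
The output, with its credit, and all non-leaf vertices on this side have load $1/4$.

On the other side, give the top edges weight $1/8$, and use
$$y_i'=\tfrac18-\tfrac18(-1)^i+\tfrac1{24}\big(-\tfrac13\big)^i\ \ge0.$$
The output has load $1/2$, and a vertex at depth $i<h$ has load $\frac14-\frac1{12}(-\frac13)^i$.

So every edge that contains no leaf has sum exactly $1$. A leaf has load $y_{h-1}+y'_{h-1}=\frac14+\frac1{24}(-\frac13)^{h-1}$. The edges containing leaves therefore have sums within $\frac18 3^{1-h}\le\eta$ of $1$. This settles $j=0$.

Next we pass from a selector on $A$ to one on $A^3$. For each $a\in A^3$, create an output $o_a$ and nine vertices $p_{a,1},\dots,p_{a,9}$. Split the nine into three triples, and let each triple form an edge with $o_a$. For each $i\le9$, drive the family $(p_{a,i})_a$.

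To select $a$, activate $p_{a,1},\dots,p_{a,9}$. Give the three edges at $o_a$ weight $0$, and the edges at all other outputs weight $1/6$. The edges at $o_a$ have sum $\frac14+\frac34=1$. Every other output has load $1/2$, and its edges have sum $\frac12+\frac36=1$. Thus we have an $\eta$-selector on $A^3$.

The sizes satisfy $S_j\le27S_{j-1}+O(2^{3^j})$. Hence $S_j=O(27^j/\eta+2^{3^j})$, and $27^j=(\log_2|A|)^3$. $\square$

### 7.2 Proof of Theorem 7.1

Take a selector from Lemma 7.3 with $\eta=\lambda/10$, and put $N=|A|^3$ and $n=(d+2)N$. Create disjoint targets $f_a=\{u_{a,1},\dots,u_{a,d}\}$ for $a\in A^3$. For each $i\le d$, drive the family $(u_{a,i})_a$.

Let $K$ be the resulting $4$-uniform hypergraph, without the target edges. Its $3d$ selectors have total size
$$S=O(\lambda^{-1}\log^3n+n^{1/3})=O(\lambda^{-1}\log^3n)=o(N).$$
Their vertices cover $K$, and $K$ has $\Theta(N)$ edges.

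Let $P$ be a set of $N$ new vertices. The edges of $G$ are the targets and all *extensions* $e\cup X$, where $e\in K$ and $X$ is a $(d-4)$-subset of $P$. Add isolated vertices to reach $n$ vertices. Then $m=\Theta(n^{d-3})$ and $\mu(G)\ge N$.

Put $\Delta=\binom N{d-4}/k=\Omega(n^4)$. Call $F\subseteq G$ *regular* if, for every $e\in K$ and $w\in P$, it contains $(1\pm n^{-4/3})(d-4)\Delta/N$ extensions of $e$ through $w$. Summing over $w$, it then contains $(1\pm n^{-4/3})\Delta$ extensions of $e$ in all. Since $\Delta/N=\Omega(n^3)$, the Chernoff bound shows that all parts are regular with probability $1-n^{-\omega(1)}$.

Suppose that $F$ is regular and contains exactly one target $f_a$. We find an HEDCS of $F$ that omits $f_a$. Activate $u_{a,1},\dots,u_{a,d}$, and let $y$ and $x$ be the resulting weights and loads on $K$. Only $O(S)$ edges have positive weight, and each weight is at most $1+\eta$. So the total weight is $Y=O(S)$. Put
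$$\phi=\frac{(d-4)^2Y}N=o(1),\qquad b=\frac{(1-\lambda/2)\beta}{1+\phi}.$$
Give each extension of $e$ in $F$ the weight $by_e/\Delta\le1$, and give $f_a$ weight $0$. Call this weighting $z$.

Up to a factor $1\pm n^{-4/3}$, a vertex $v$ of $K$ has weighted degree $bx_v$, and a vertex of $P$ has weighted degree $b(d-4)Y/N$. Therefore
$$\sigma_z(e\cup X)=(1\pm n^{-4/3})\,b\,(x(e)+\phi).$$
For large $n$ we have $n^{-4/3}\le\lambda/10$, and by assumption $\lambda\beta\ge10d^2$. So every extension has degree sum at least
$$(1-\lambda/10)^2(1-\lambda/2)\beta\ge(1-\lambda)\beta+d^2.$$
Every extension of positive weight has degree sum at most
$$(1+\lambda/10)^2(1-\lambda/2)\beta\le\beta-d^2.$$
Finally, $\sigma_z(f_a)=(1-o(1))\,d\beta/4\ge\beta$. Lemma 6.2 gives the required HEDCS.

Let the rule use this HEDCS when it applies, and any HEDCS otherwise. The expected number of targets that share their machine with another target is at most $N^2/k\le1$. So $C$ contains at most $1+o(1)$ targets in expectation. All its other edges are covered by at most $S$ vertices, and $\mathbb E\,\mu(C)\le S+2$. $\square$

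### 7.3 When composition succeeds

We record two complementary facts. Both follow from known arguments, and are proved in Appendix A. The first is essentially Lemma 6.13 of [16].

**Proposition 7.4.** *Fix $d\ge2$. Suppose that $\lambda=o(1/n)$, $\beta\ge125d^3\lambda^{-2}\log n$ and $k\le n^d$. With probability $1-o(1)$, for every selection rule, $C$ is an HEDCS of $G$ with slack $o(1)$.*

By Theorem 5.1, HEDCS-Matching with the general parameters of [16] therefore has ratio at most $2d-1+o(1)$, in place of $d(d-1+1/d)^2$. For $d\ge12$, Theorem 7.1 shows that the ratio can be unbounded once $\lambda$ reaches $n^{-1}\log^4n$.

The second fact shows that the freedom to choose the HEDCS is essential to our lower bounds.

**Proposition 7.5.** *Let $\beta\ge d$ and $\beta^-=\beta-d+1$. There is a selection rule, computable from $F$ alone in exponential time, such that for all $G$ and $k$,*
$$\mu(G)\le\Big(1+\frac{d\beta}{\beta-d+1}\Big)\,\mathbb E\,\mu(C).$$

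## 8 Conclusion

For large $\beta$ and small $\lambda$, the loss of a single HEDCS is linear in $d$. We found its exact value for fractional matchings, for linear hypergraphs and for maximal matchings. We also showed that arbitrary HEDCSs need not compose with polylogarithmic parameters for any $d\ge3$, and that for $d\ge12$ a guarantee for every selection rule requires slack $\tilde O(1/n)$.

Two gaps remain. When $d-2$ is a prime power, the integral ratio in general hypergraphs is determined only up to an additive $3$. We also do not know the composition threshold for $3\le d\le11$, or for linear hypergraphs.

## A Omitted proofs

### A.1 Proof of Lemma 4.3

Choose each $f\in M$ independently with probability $(1-\eta)z_f$. An edge $e\in H\setminus M$ *survives* if it meets no chosen edge. It does so with probability $\pi_e\ge\eta^d$. Put $z'_e=(1-\eta)z_e/\pi_e$ on surviving edges and $z'_e=0$ on all others. Then $z'_e\le\gamma:=\kappa\eta^{-d}$. The number of chosen edges plus $\sum_ez'_e$ has expectation $(1-\eta)\sum_ez_e$.

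Fix a vertex $v$, let $L_v=\sum_{e\ni v}z'_e$, and let $B_v$ be the event that no chosen edge contains $v$. Outside $B_v$ we have $L_v=0$. Since $z$ is a fractional matching, $\Pr[B_v]\ge\sum_{e\ni v,\ e\notin M}z_e$. Hence $\nu:=\mathbb E[L_v\mid B_v]\le1-\eta$.

Condition on $B_v$. The weights of two distinct edges $e,e'$ through $v$ are independent unless some $f\in M$ with $v\notin f$ meets both. For a given $e$, there are at most $d-1$ choices of $f$. By linearity, each meets at most $d$ edges through $v$. So $z'_e$ is correlated with at most $d^2$ terms of $L_v$, including itself, and each covariance is at most $\gamma\,\mathbb E[z'_e\mid B_v]$. Thus $\operatorname{Var}(L_v\mid B_v)\le d^2\gamma\nu$.

Since $\max\{L_v-1,0\}\le(L_v-\nu)^2/\eta$, summing over $v$ gives
$$\mathbb E\sum_v\max\{L_v-1,0\}\le\frac{d^3\gamma}\eta\,\mathbb E\sum_ez'_e.$$
We can make $z'$ a fractional matching by lowering weights by a total of at most $\sum_v\max\{L_v-1,0\}$. For small $\kappa$, this costs at most an $\eta$ fraction of its expected value.

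By linearity, the edges through any pair of vertices have total weight at most $\gamma$. For small $\kappa$, Kahn's theorem rounds the result to a matching of surviving edges, losing another factor $1-\eta$. Together with the chosen edges, it forms a matching of expected size at least $(1-\eta)^3\sum_ez_e$. $\square$

### A.2 Proof of Proposition 7.4

We follow [2, 16], with a direct proof of the degree comparison. If $H_1$ and $H_2$ are both $\mathrm{HEDCS}(F,\beta,(1-\lambda)\beta)$, then
$$
\begin{aligned}
\sum_v\big(d_{H_1}(v)-d_{H_2}(v)\big)^2
&=\sum_{e\in H_1\setminus H_2}\big(\sigma_{H_1}(e)-\sigma_{H_2}(e)\big)+\sum_{e\in H_2\setminus H_1}\big(\sigma_{H_2}(e)-\sigma_{H_1}(e)\big)\\
&\le\lambda\beta\,(|H_1|+|H_2|)\le\lambda\beta^2n,
\end{aligned}
$$
where the last step uses (3). So their degrees differ by $o(\beta)$ at every vertex.

Let $H=\mathrm{HEDCS}(G,B,B-d)$ with $B=\lfloor(1-\lambda/2)k\beta\rfloor$. By the Chernoff bound, except with probability $2nk\exp(-\lambda^2\beta/(48d^2))=o(1)$,
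$$\big|d_{H\cap G^{(i)}}(v)-d_H(v)/k\big|\le\lambda\beta/(4d)\quad\text{for all }i\text{ and }v.$$
Then $H\cap G^{(i)}$ is an $\mathrm{HEDCS}(G^{(i)},\beta,(1-\lambda)\beta)$. Hence $v$ has degree $d_H(v)/k\pm o(\beta)$ in every $\mathcal A(G^{(i)})$. For an edge $e$ on machine $i$, it follows that $\sigma_C(e)=k\,\sigma_{\mathcal A(G^{(i)})}(e)\pm o(k\beta)$. So $C$ satisfies (P1) and (P2) with parameters $(1\pm o(1))k\beta$. $\square$

### A.3 Proof of Proposition 7.5

Let $\mathcal A(F)$ be the subgraph $H$ of $F$ that maximizes the potential of [16, Lemma 6.3],
$$(2\beta-d+1)|H|-\sum_vd_H(v)^2.$$
Break ties by a fixed order on all hypergraphs on the vertex set. Removing an edge with $\sigma_H(e)\ge\beta+1$ increases the potential, and so does adding one with $\sigma_H(e)\le\beta-d$. Hence $\mathcal A(F)$ is an $\mathrm{HEDCS}(F,\beta,\beta-d+1)$.

Let $M^*$ be a maximum matching of $G$, let $H=\mathcal A(G^{(1)})$, and put
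$$U=\{e\in M^*:e\notin\mathcal A(G^{(1)}\cup\{e\})\}.$$
For $e\in U$, the maximizer for $G^{(1)}\cup\{e\}$ lies inside $G^{(1)}$, so it equals $H$. Therefore $\sigma_H(e)\ge\beta-d+1$, and (3) gives
$$(\beta-d+1)|U|\le d|H|\le d\beta\mu(C).$$
The part containing $e$ has the distribution of $G^{(1)}\cup\{e\}$, so $\Pr[e\in U]=\Pr[e\notin C]$ for each $e\in M^*$. Thus $\mu(G)=\mathbb E|M^*\cap C|+\mathbb E|U|$, and the bound follows. $\square$

## B Standard tools

**Chernoff bound** (see [1]). Let $X$ be a sum of independent $\{0,1\}$-valued variables with $\mathbb EX\le\nu$. For $0\le\tau\le\nu$,
$$\Pr\big[|X-\mathbb EX|\ge\tau\big]\le2\exp\big(-\tau^2/(3\nu)\big).$$

**Beck–Fiala theorem** [8]. For every $d$-uniform hypergraph $F$ and every $z:E(F)\to[0,1]$, there is a subgraph $H$ with $|d_H(v)-\sum_{e\ni v}z_e|\le d$ for all $v$.

**Kahn's theorem** [17]. For all $d$ and $\eta>0$ there is a $\gamma>0$ with the following property. Let $z$ be a fractional matching of a $d$-uniform hypergraph $H$ such that $\sum_{e\supseteq\{u,v\}}z_e\le\gamma$ for all distinct $u,v$. Then $\mu(H)\ge(1-\eta)\sum_ez_e$.
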